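\documentclass{amsart}

\usepackage{fullpage,parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{A Short Proof of the Duffy--Janssen Density Theorem for the Prisoner's Dilemma on Grids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In the Prisoner's Dilemma process with random asynchronous updating, the vertices of a graph take turns to copy their most successful neighbours. Consider the $n\times n$ toroidal grid with cheating advantage $1<T<\frac43$, where the vertices initially cooperate independently with probability $p$. Duffy and Janssen estimated the final density of cooperators in several ranges of $p$ near $0$ and $1$. We give a short, self-contained proof of their theorem, in which one bounded potential replaces the classification of growing clusters into eight families. The proof shows that, asymptotically almost surely, the final density is $20p^3(1+o(1))$ whenever $n^{-2/3}\ll p\ll n^{-2/5}$.
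\end{abstract}

\maketitle

\section{Introduction}

Cooperators in the Prisoner's Dilemma can survive on a grid by forming clusters. Nowak and May \cite{NM} saw this in simulations where all players update at once, and Huberman and Glance \cite{HG} showed that updating one player at a time can change the outcome.

Duffy and Janssen \cite{DJ} introduced an asynchronous scheme in which the dissatisfied vertices of each round are updated in a random order. Their main result, the last theorem of \cite[Section 4]{DJ}, concerns the final density $r_f$ of cooperators on the $n\times n$ toroidal grid, for cheating advantage $1<T<\frac43$ and an independent initial configuration of density $p$. It says that, with probability tending to $1$, we have $r_f=0$ if $p\ll n^{-2/3}$, that $r_f\sim20p^3$ if $n^{-2/3}\ll p\ll n^{-1/2}$, and that
\begin{equation}\label{eq:old}
r_f\le(20p^3+38p^4\log^4n)(1+o(1))\qquad\text{if } n^{-1/2}\ll p\ll n^{-2/5}.
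\end{equation}
It also gives $r_f\sim2p-1$ if $n^{-2}\ll1-p\ll n^{-1}$, and $r_f=1$ if $1-p\ll n^{-2}$. (These two ranges are printed in \cite{DJ} as conditions on $p$; we state them as they are used in the proof there.)

The difficult part is \eqref{eq:old}. In that range clusters of four cooperators appear, and one must show that they stop growing. This is done in \cite{DJ} by describing eight families of shapes, each with two or three parameters, and following the transitions between them.

Here we keep track of two integers instead. Colour the grid like a chessboard, so that the boundary of a cluster splits into black and white arcs. Let $m$ be the number of colour changes, and $\kappa$ the total turning of the black arcs. For the clusters that matter, $m+\kappa$ lies between $-2$ and $10$. It can increase only in a round in which the cluster enters a new row or column, and in each such round it decreases with probability at least $\frac1{16}$. Hence there are few such rounds. Section \ref{sec:plane} carries out this argument, and Section \ref{sec:torus} deduces the theorem, with \eqref{eq:old} sharpened to $r_f\sim20p^3$.

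No result of \cite{DJ} is assumed, but the outline is theirs: compute the fate of three cooperators, prove a geometric tail bound for four, and separate the clusters on the torus by a distance of order $\log^2n$. They also noted that their shapes are convex. Row- and column-convex regions, together with a potential, were used earlier for the asynchronous minority automaton by Regnault, Schabanel and Thierry \cite{RST}. For the counting of salient and reentrant corners, see Daurat and Nivat \cite{DN}.

\section{Preliminaries}

We work on $\mathbb Z^2$ or on the $n\times n$ toroidal grid, with the graph distance. The closed neighbourhood of $v$ is $N[v]$. Each vertex is a \emph{cooperator} or a \emph{defector}, and by its \emph{degree} we always mean its number of cooperating neighbours. Fix $1<T<\frac43$. A cooperator of degree $d$ scores $d$, and a defector of degree $d$ scores $Td$. A vertex $v$ is \emph{weak} if the highest score in $N[v]$ belongs to the strategy that $v$ does not use. If both strategies occur in $N[v]$, then by the choice of $T$ cooperation wins when some cooperator in $N[v]$ has larger degree than every defector in $N[v]$, and defection wins otherwise.

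In a \emph{round} of the \emph{PD process}, the vertices that are weak at the start of the round are visited once each, in uniformly random order. A visited vertex changes strategy if it is weak at that moment. We call the change a \emph{birth} if it creates a cooperator and a \emph{death} otherwise. Let $A_t$ be the set of cooperators after $t$ rounds. The process \emph{terminates} when it reaches a \emph{stable} configuration, one with no weak vertex. On the torus, $r_f$ is the proportion of cooperators at that time.

A \emph{$k$-cluster} is a component of $k$ cooperators, and a \emph{hub} is a cooperator of degree at least $3$. The update rule has three immediate consequences.
\begin{itemize}
\item[(R1)] A weak defector has a cooperating neighbour whose degree exceeds its own, and so is at least $2$.
\item[(R2)] If all defectors have degree at most $2$, then in the closed neighbourhood of a hub every defector is weak and no cooperator is weak.
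\item[(R3)] If no cooperator has degree at least $2$, then there are no further births, and all cooperators die in the next complete round.
\end{itemize}

We write $f\ll g$ if $f/g\to0$ and $f\sim g$ if $f/g\to1$. An event holds \emph{a.a.s.} if its probability tends to $1$ as $n\to\infty$.

\section{Evolution of Small Clusters in the Infinite Grid}\label{sec:plane}

Our aim in this section is to bound the growth of any four cooperators in $\mathbb Z^2$. We begin with three. A $3$-cluster is either straight (a \emph{$3$-line}) or bent (a \emph{$3$-corner}). A \emph{plus} is a set of the form $N[c]$, and a \emph{square} is a $2\times2$ block.

\begin{lemma}\label{lem:plus}
If at some moment all cooperators lie in a plus, then they stay in it and the process terminates. A $3$-line ends as a plus. A $3$-corner ends as a plus with probability $\frac12$, and otherwise dies out.
\end{lemma}

\begin{proof}
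Among the cooperators, only the centre $c$ of the plus can have degree at least $2$. By (R1), all births are in $N[c]$. By (R2), the plus is stable, and a plus with one arm missing is completed. For a $3$-line, the weak vertices are the two missing arms, and both are born. For a $3$-corner, the weak vertices are the four neighbours of $c$. If a defector is visited first, then $c$ becomes a hub and (R2) completes the plus. If a cooperator is visited first, then it dies and (R3) applies. Finally, (R3) applies to every other subset of $N[c]$.
\end{proof}

From now on we draw vertices as unit squares, called \emph{cells}. A finite cluster is \emph{convex} if it meets each row and each column in an interval. Its boundary is then a simple polygon. The \emph{sides} of the cluster are the maximal straight segments of this polygon, and a corner is \emph{salient} or \emph{reentrant} according as its interior angle is $90^\circ$ or $270^\circ$. Four \emph{outer} sides lie on the bounding box, and they are joined by monotone staircases of \emph{inner} sides. Thus an outer side has two salient ends, and an inner side has one end of each kind. When the cooperators form a convex cluster, the defectors in its reentrant corners have degree $2$, and all other defectors have degree at most $1$.

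A \emph{mark} is a point at which two unit edges of the boundary meet in a straight line; see Figure \ref{fig}. A side of length $\ell$ carries $\ell-1$ marks. Let $m$ be the total number of marks. Colour the cells like a chessboard, and give each boundary edge the colour of the cooperator that it bounds. The colour changes exactly at the marks. So $m$ is even, and each corner inherits a colour from its two edges. Give weight $1$ to salient corners and $-1$ to reentrant corners, and put
\[
\kappa=\text{the total weight of the black corners}.
\]
The weights of all corners sum to $4$, as the boundary makes one full turn. No two consecutive corners are reentrant, so an arc between consecutive marks has weight at least $-1$. If $m\le4$, there are at most two arcs of each colour, and hence $-2\le\kappa\le6$. Therefore
\begin{equation}\label{eq:bounded}
-2\le m+\kappa\le10\qquad\text{whenever } m\le4.
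\end{equation}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.5]
\foreach \y/\a/\b in {0/2/3,1/1/4,2/0/6,3/1/5,4/2/4}{
  \fill[gray!20] (\a,\y) rectangle (\b,\y+1);
  \draw[gray] (\a,\y) grid (\b,\y+1);}
\draw[thick] (2,0)--(3,0)--(3,1)--(4,1)--(4,2)--(6,2)--(6,3)--(5,3)--(5,4)--(4,4)--(4,5)--(2,5)--(2,4)--(1,4)--(1,3)--(0,3)--(0,2)--(1,2)--(1,1)--(2,1)--cycle;
\fill (3,5) circle (0.15);
\fill (5,2) circle (0.15);
\draw (2.5,5.5) circle (0.25);
\draw (3.5,5.5) circle (0.25);
\draw (4.5,1.5) circle (0.25);
\begin{scope}[shift={(13,3)}]
\foreach \x/\y/\g in {0.5/0.5/1,1.5/0.5/2,0.5/1.5/2,2.5/0.5/3,1.5/1.5/3,0.5/2.5/3}{
  \foreach \s in {-1,1}{\foreach \u in {-1,1}{
    \draw (\s*\x-0.5,\u*\y-0.5) rectangle (\s*\x+0.5,\u*\y+0.5);
    \node at (\s*\x,\u*\y) {\small $\g$};}}}
\end{scope}
\end{tikzpicture}
\caption{Left: a convex cluster, its marks (dots) and its weak vertices (circles). Right: the levels used in Lemma \ref{lem:square}.}
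\label{fig}
\end{figure}

\begin{lemma}\label{lem:birth}
Let the cooperators form a convex cluster $B$, and let $v$ be a weak defector of degree $d$. Then $v$ lies along a side of length at least $2$. If $B\cup\{v\}$ is convex, then $v$ touches $j\in\{1,2\}$ marks, and its birth gives
\[
\Delta m=2-2j,\qquad \Delta\kappa=\pm(3-d-j),
\]
with sign $+$ if $v$ is black and $-$ if $v$ is white.
\end{lemma}

\begin{proof}
Suppose $v$ lies only along sides of length $1$. If $d=1$, its cooperating neighbour has two salient corners, and so has degree at most $1$. If $d=2$, each cooperating neighbour has a salient corner, and so has degree at most $2$. Both cases contradict (R1).

If $B\cup\{v\}$ is convex, then the cell $v$ meets $B$ in a path of $d$ edges. Each end of the path is a mark or a salient corner, and we have just seen that at least one is a mark. The birth adds $90^\circ$ to the angle at each end. So $j$ marks become reentrant corners, and $2-j$ salient corners become marks. It also creates $3-d$ salient corners off the path, and removes $d-1$ reentrant corners inside it. The new corners have the colour of $v$ and total weight $3-d-j$. The lost corners have the other colour and total weight $(2-j)-(d-1)=3-d-j$.
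\end{proof}

To use this lemma we need conditions that preserve convexity. Call a convex cluster \emph{regular} if
\begin{itemize}
\item[(a)] its inner sides have length at most $2$;
\item[(b)] each of its rows and columns, except perhaps the outermost ones, has at least two cells; and
\item[(c)] it is a square, or each of its cells is a hub or is adjacent to one.
\end{itemize}
A regular cluster is \emph{tame} if $m\le2$, or if $m=4$ and no side is longer than $2$. The first cell born in a new row or column is a \emph{sprout}, and we say that the outer side along which it is born has \emph{sprouted}.

\begin{lemma}\label{lem:round}
If $A_t$ is tame, then the next round has the following properties.
\begin{enumerate}
\item Every weak vertex is a defector that is adjacent to a hub of $A_t$ or lies along an outer side of length at least $2$.
\item The cluster is convex after each birth, and every defector adjacent to a hub of $A_t$ is born.
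\item The outer sides that sprout are those of length at least $2$. Along an outer side of length $2$, both cells are weak and the one visited first is the sprout. Along a side of length $3$, the middle cell is weak.
\item Sprouts are born with degree $1$, and all other cells with degree $2$.
\item $A_{t+1}$ is regular.
\end{enumerate}
In particular $m$ does not increase, and a tame cluster with $m\le2$ stays tame forever.
\end{lemma}

\begin{proof}
No cooperator is weak. This is clear for the square, and otherwise follows from (c) and (R2). By (b), a cooperator with two opposite cooperating neighbours is a hub. By Lemma \ref{lem:birth}, it remains to look along the sides of length $2$ or $3$.

\emph{An inner side of length $2$.} The defector in the reentrant corner is adjacent to a hub, so it is weak. The other defector along the side is not weak: its only cooperating neighbour has degree at most $2$, and the defector in the corner has degree $2$. A birth in the corner extends an existing row and an existing column, so it preserves convexity.

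\emph{An outer side of length $2$}, say the top. Neither of its cooperators is a hub, so by (c) both have degree $2$. Until the side sprouts, all vertices in higher rows have degree at most $1$. So both defectors along the side are weak, and the first to be visited is born. Convexity is preserved whether or not the second is born.

\emph{An outer side of length $3$.} This side carries all the marks, so only the three defectors along it can be weak. The middle one is adjacent to a hub. If one end has been born and the middle has not, then the middle has degree $2$. The other end is then not weak, as its only cooperating neighbour has degree at most $2$. So the cells born along this side always form an interval.

Thus the cluster stays convex, and (R2) applies throughout the round. This proves (1)--(4).

For (5), note that (a) says that the corresponding ends of adjacent rows, or of adjacent columns, differ by at most $2$. During the round each end of an existing row advances by at most $1$. An end that is $2$ behind a neighbouring end does advance, by the first case. A new top or bottom row covers the old one except for at most one cell at each end, so it finishes at most $2$ behind. The same holds for columns, and (a) is preserved. An outermost row or column with a single cell does not sprout, so (b) is preserved. By (R1), each newborn cell is adjacent to a hub. If $A_t$ is a square, then each of its sides sprouts and so acquires a hub. Hence (c) is preserved. The final assertion now follows from Lemma \ref{lem:birth}.
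\end{proof}

The next two lemmas show that four cooperators either lead to tame clusters or do not grow further.

\begin{lemma}\label{lem:first}
If $|A_0|\le4$ and $A_0$ is not a square, then $A_1$ has no cooperator of degree at least $2$, or lies in a plus, or is stable, or is tame with $m=2$.
\end{lemma}

\begin{proof}
By (R3) and Lemma \ref{lem:plus}, we may assume that $A_0$ has a cooperator of degree at least $2$ and does not lie in a plus. Two cases remain.

\emph{Case 1: $A_0$ is a $3$-cluster with middle cell $c$, together with an isolated cooperator $s$.} By (R1), the weak defectors have degree $1$ and are adjacent to $c$, so they are not adjacent to $s$. Hence $s$ stays isolated and dies, and $A_1\subseteq N[c]$.

\emph{Case 2: $A_0$ is an induced path $a,b,c,d$.} Take $b=(0,0)$ and $c=(1,0)$. Throughout the first round the cooperators lie in $Q=N[b]\cup N[c]$. Until the first death, all defectors therefore have degree at most $2$, and (R2) applies. If $a$ is the first to die, then $b$ is not a hub, so nothing has been born next to $b$, and the survivors lie in $N[c]$. If $b$ is the first to die, then neither $b$ nor $c$ is a hub, so nothing has been born, and (R3) applies. The cases of $d$ and $c$ are symmetric.

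Suppose that nobody dies, and consider one of the lines $x=-1$, $x=2$, $y=1$, $y=-1$. While it contains no cooperator, all vertices on or beyond it have degree at most $1$, so its cells in $Q$ are weak. Hence $A_1$ meets all four lines. It therefore consists of the middle row of $Q$, one or two cells above, and one or two cells below. If $b$ and $c$ are both hubs, then $A_1$ is tame with $m=2$. Otherwise, up to reflection, $A_1=N[b]\cup\{(2,0)\}$, which is stable.
\end{proof}

A square has four marks, so we must rule out a side of length $3$ for as long as all four remain. The idea is that the cluster completes each layer before the following layer can travel from one tip to the next.

\begin{lemma}\label{lem:square}
If $A_0$ is a square, then $A_t$ is tame for every $t$.
\end{lemma}

\begin{proof}
Suppose that $A_\tau$ is the first configuration that is not tame. By Lemmas \ref{lem:birth} and \ref{lem:round}, $A_\tau$ has four marks and an outer side longer than $2$, and every birth up to time $\tau$ touches exactly one mark.

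Centre the square at the origin, and let the \emph{level} of the cell with centre $(x,y)$ be $|x|+|y|$. Let $Z_g$ be the set of cells of level at most $g$, so that $A_0=Z_1$. The cells of level $g$ form four \emph{diagonals} of $g$ cells, one in each quadrant. The eight ends of these diagonals make up the outermost rows and columns of $Z_g$. A cell of level $g$ has two neighbours in $Z_g$, and its other two neighbours are consecutive on a diagonal of level $g+1$. If all cooperators lie in $Z_{g+1}$, it follows that all hubs lie in $Z_g$, and that
\begin{itemize}
\item[($*$)] a defector outside $Z_g$ that is adjacent to a hub has level $g+1$, and is consecutive with a cooperator on its diagonal.
\end{itemize}

For $g\ge2$, say that a time $t\le\tau$ is at \emph{stage $g$} if $Z_{g-1}\subseteq A_t\subseteq Z_g$ and all four outer sides of $Z_{g-1}$ have sprouted. Time $1$ is at stage $2$. We show that if $t$ is at stage $g$, then $t+g\le\tau$ and $t+g$ is at stage $g+1$. This contradicts the finiteness of $\tau$.

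\emph{Level $g+1$ fills slowly.} We prove by induction, for $0\le k<g$, that $t+k\le\tau$ and that
\begin{itemize}
\item[($H_k$)] each cell of $A_{t+k}\setminus Z_g$ has level $g+1$, and is among the first $k$ cells of its diagonal, counted from an end that is a sprout.
\end{itemize}
This is trivial for $k=0$. Assume it for some $k<g$. These runs of $k$ cells miss the last two cells of their diagonals. So the top row of $A_{t+k}$ is either a single sprout of level $g+1$ or a subset of the top row of $Z_g$, and likewise in the other three directions. Thus each outer side of $A_{t+k}$ has length $1$ or is an outer side of $Z_g$. In particular $t+k<\tau$, and Lemma \ref{lem:round}(1) and ($*$) give $A_{t+k+1}\subseteq Z_{g+1}$.

Now let $k+1<g$, and consider the births outside $Z_g$ in this round. The sprouts satisfy ($H_{k+1}$), and by ($*$) so do the cells adjacent to hubs of $A_{t+k}$. Any other newborn cell $v$ would be the second one along an outer side of $Z_g$, and hence the end of a diagonal. It is born with degree $2$, so by (R1) and ($*$) the next cell $w$ on its diagonal already cooperates. As $w$ is not an end, it satisfies ($H_{k+1}$). But $v$ is not a sprout, and $w$ is the $g$th cell from the other end. So no such $v$ exists, and the induction is complete. The case $k=g-1$ gives $t+g\le\tau$ and $A_{t+g}\subseteq Z_{g+1}$.

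\emph{Level $g$ fills in time.} From time $t$ on, a defector of level $g$ that is consecutive with a cooperator on its diagonal is adjacent to a hub of level $g-1$. It is therefore born in the next round. So each diagonal containing one of the four sprouts of level $g$ is full at time $t+g-1$.

Suppose two of these sprouts are the ends of one diagonal, and let $v$ be the last cell born on it. If $v$ is not an end, it is born between two cooperators of the diagonal, and touches a mark at each of them. If $v$ is an end, its cooperating neighbour is flanked by a cell of $Z_{g-1}$ and a cooperator of the diagonal, so again $v$ touches two marks. Both are impossible. Hence all four diagonals contain a sprout, and $Z_g\subseteq A_{t+g-1}$. Any outer side of $Z_g$ that has not yet sprouted does so in the next round, and $t+g$ is at stage $g+1$.
\end{proof}

\begin{theorem}\label{thm:tail}
Let $1<T<\frac43$. There are constants $C,\gamma>0$ such that, for every $A_0\subseteq\mathbb Z^2$ with $|A_0|\le4$ and every $r>0$, with probability at least $1-Ce^{-\gamma r}$ the PD process terminates without ever having a cooperator at distance more than $r$ from $A_0$.
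\end{theorem}

\begin{proof}
By (R3) and Lemmas \ref{lem:plus}, \ref{lem:round}, \ref{lem:first} and \ref{lem:square}, we may condition on the first round and assume that $A_t$ is tame for all $t\ge1$. Let $G$ be the number of later rounds that contain a sprout.

Consider the effect of a birth on $m+\kappa$, using Lemmas \ref{lem:birth} and \ref{lem:round}(4). A birth touching two marks lowers it by at least $1$. A birth touching one mark lowers it by $1$ if it is a white sprout, raises it by $1$ if it is a black sprout, and otherwise leaves it unchanged.

Call a round that contains a sprout \emph{lucky} if each of its sprouts is white or touches two marks. Given the past, such a round is lucky with probability at least $\frac1{16}$. Indeed, if there is a side of length $3$, then at most three vertices are weak, and it suffices to visit the middle one first. Otherwise it suffices to visit the white cell before the black cell along each of the at most four outer sides of length $2$.

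A lucky round lowers $m+\kappa$, and a round without sprouts does not raise it. By \eqref{eq:bounded}, among the rounds that contain a sprout, no $13$ successive ones are all lucky. Dividing these rounds into blocks of $13$ gives
\[
\Pr(G\ge13k)\le\left(1-16^{-13}\right)^k.
\]
The bounding box of $A_1$ has sides of length at most $4$, and it grows by at most $G$ in each direction. So the cooperators stay within distance $2G+6$ of $A_0$. There are no deaths, and each round before termination contains a birth. Hence the process terminates whenever $G$ is finite.
\end{proof}

\section{Final Density in the Toroidal Grid}\label{sec:torus}

To generate the random orders, give every vertex an independent uniform label in $[0,1]$ for each round, and visit the weak vertices in increasing order of label. Let $S$ be a set of vertices with a common initial strategy. The \emph{solo process} of $S$ uses the same labels, but starts with the opposite strategy everywhere outside $S$.

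Whether $v$ is weak depends only on the strategies within distance $2$ of $v$, and $v$ can be weak only if both strategies occur in $N[v]$. So if, during a round, several solo processes differ from a common background only in regions at pairwise distance at least $4$, then they do not interact: their union evolves as the PD process.

\begin{theorem}\label{thm:main}
Let $1<T<\frac43$. Run the PD process on the $n\times n$ toroidal grid, where the vertices initially cooperate independently with probability $p=p(n)$, and put $q=1-p$. In each of the following ranges, a.a.s.\ the process terminates and $r_f$ is as stated.
\begin{enumerate}
\item If $p\ll n^{-2/3}$, then $r_f=0$.
\item If $n^{-2/3}\ll p\ll n^{-2/5}$, then $r_f=20p^3(1+o(1))$.
\item If $n^{-2}\ll q\ll n^{-1}$, then $r_f=1-2q(1+o(1))$. In particular, $r_f=(2p-1)(1+o(1))$.
\item If $q\ll n^{-2}$, then $r_f=1$.
\end{enumerate}
\end{theorem}

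\begin{proof}
(1) The expected number of cooperators of degree at least $2$ is at most $6n^2p^3=o(1)$. Apply (R3).

(2) Link two initial cooperators if their distance is at most $5$, and call the resulting components \emph{groups}. A \emph{seed} is a group with at least three vertices. For fixed $k$, there are $O(n^2)$ sets of $k$ vertices that would be connected by links. Put $L=\log^2n$. By Markov's inequality, the following hold a.a.s.
\begin{itemize}
\item No group has five or more vertices, since $n^2p^5\to0$.
\item At most $n^2p^4\log n$ groups have four vertices.
\item No two seeds are within distance $3L$, since the expected number of such pairs is $O(n^2p^6L^2)=o(1)$.
\item The solo process of each seed terminates and stays within distance $L$ of the seed. This follows from Theorem \ref{thm:tail}, since $n^2e^{-\gamma L}\to0$ and the torus agrees with $\mathbb Z^2$ at this scale.
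\end{itemize}
Assume these events. In the first round the solo process of a group $S$ stays in $N[S]$, and these regions are at pairwise distance at least $4$. The groups that are not seeds die in this round, by (R3). Afterwards the solo processes of the seeds stay in regions at pairwise distance at least $L$. So the PD process is the union of the solo processes, and it terminates. By (R3) and Lemma \ref{lem:plus}, the final number of cooperators is
\[
n^2r_f=5X+O(L^2n^2p^4\log n)=5X+o(n^2p^3),
\]
where $X$ counts the three-vertex groups whose solo process ends as a plus.

Write $X=\sum_vX_v$, where $X_v$ indicates that $v$ is the middle cell of such a group. There are two $3$-lines and four $3$-corners with middle cell $v$, and each is a group with probability $p^3(1-O(p))$. Lemma \ref{lem:plus} gives
\[
\mathbb E(X)\sim\left(2+4\cdot\tfrac12\right)n^2p^3=4n^2p^3\to\infty.
\]
The variable $X_v$ depends only on the initial strategies and labels within distance $6$ of $v$. So it is independent of all but a bounded number of the $X_w$. Since $\operatorname{Cov}(X_v,X_w)\le\mathbb E(X_v)$, we get $\operatorname{Var}(X)=O(\mathbb E(X))$. By Chebyshev's inequality, a.a.s.\ $X=4n^2p^3(1+o(1))$, as required.

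(3) Consider a single defector among cooperators. Its four neighbours are the only weak vertices, and the first to be visited defects. The result is stable: the two defectors and the cooperators adjacent to them have degree $3$, and each of these cooperators has a cooperating neighbour of degree $4$. Since $n^2q^2\to0$, a.a.s.\ no two initial defectors are within distance $5$. Their solo processes then do not interact, and the number of defectors exactly doubles. The initial number is binomial with mean $n^2q\to\infty$, so a.a.s.\ it is $n^2q(1+o(1))$.

(4) Since $n^2q\to0$, a.a.s.\ there are no defectors at all.
\end{proof}

\section{Conclusion}

Theorem \ref{thm:main} contains all five parts of the theorem of Duffy and Janssen, with part (2) covering their second and third ranges and the window between them.

The potential spares us from listing the reachable shapes, which are more varied than the families of \cite{DJ}. For example, start from $\{0,1\}^2$ and use the order
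\[
(0,2),\ (1,2),\ (2,1),\ (1,-1),\ (-1,0),\ (2,0),\ (0,-1),\ (-1,1).
\]
All of these cells except $(1,2)$ are born. The resulting cluster has seven weak vertices, whereas those in \cite[Table 1]{DJ} have $0$, $3$, $4$ or $8$.

Our argument does not treat five or more initial cooperators. It would be interesting to know whether Theorem \ref{thm:tail} holds for every finite $A_0$, with constants depending on $|A_0|$.

\end{document}
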